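# Online Semi-Supervised Learning with Nearly Optimal Memory for Every Similarity Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much memory is needed to follow the harmonic solution on a stream of examples. For every similarity function, the answer is a combinatorial parameter $D$, which we call the *bridge dimension*. We give a learner that stores $O(D\varepsilon^{-2}\log^6 n)$ weighted examples and, with high probability, stays within $\varepsilon$ of the harmonic solution on the full graph at all $n$ steps. It needs no regularization, spectral gap, manifold, or distributional assumption. Conversely, on polynomially long streams, every learner needs $\Omega(D)$ bits just to reproduce the signs of confident predictions. Graph quantization is therefore nearly optimal among all streaming methods, separately for each similarity function. We bound $D$ for exponential, Gaussian, truncated, and low-rank kernels.

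## 1 INTRODUCTION

The harmonic solution (HS) of Zhu, Ghahramani, and Lafferty (2003) is a basic method of semi-supervised learning. It joins the examples into a similarity graph and labels each vertex by the expected label at which a random walk from it is absorbed. On a stream this graph grows without bound, so an online learner has to forget almost all of it. An example that looks redundant today, however, may become the only link between two groups that arrive tomorrow. We ask how much the learner must remember.

Valko, Kveton, Huang, and Ting (2010) proposed to keep a *quantized graph*, which consists of $k$ representative examples with multiplicities. For data on a $d$-dimensional manifold, they bound the mean squared quantization error by a multiple of $k^{-2/d}/\gamma_g^4$, where $\gamma_g$ is a regularizer. The bound is void without regularization, and it calls for a number of representatives that is exponential in $d$. It also leaves open whether some other kind of summary could do much better.

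Later methods approximate other objects. Edge sparsification preserves the spectrum of the Laplacian, but keeps all $n$ vertices (Calandriello, Lazaric, Valko, & Koutis, 2016). Temporal label propagation uses little memory, but links unlabeled examples to each other only if they arrive close in time (Wagner, Guha, Kasiviswanathan, & Mishra, 2018). Streaming Nyström methods approximate the kernel matrix with a dictionary whose size is governed by its effective dimension (Calandriello, Lazaric, & Valko, 2017).

For degree statistics of similarity graphs, arbitrary similarities require linear memory (Liu & Zhang, 2026), while Gaussian and cosine similarities do not (Zhang, 2026a, 2026b). Zhang (2026b) asks which properties of a similarity function permit streaming in small space.

We answer this question for the HS. Informally, an example is a *bridge* if two future examples can be placed so that it conducts more current between them than the rest of the graph does. The bridge dimension is the size of the largest set that consists entirely of bridges. We prove that it characterizes the memory of online learning with the HS (Theorem 1). The main difficulty is that the HS depends on arbitrarily long random walks, so local errors could accumulate. We show that a vertex far from being a bridge carries little current in *every* future graph, and that the total influence of all vertices on a prediction is only logarithmic.

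Several ingredients come from earlier work. Our dimension is analogous to the non-redundancy of constraint languages (Brakensiek & Guruswami, 2025; Sharma & Velusamy, 2026) and to the connectivity threshold of Basu, Kothari, Liu, and Meka (2025), whose subsampling argument we adapt in Proposition 1. The algorithm combines sensitivity sampling (Langberg & Schulman, 2010) with merge-and-reduce (Bentley & Saxe, 1980). Li and Schild (2018) analyze random eliminations of low-impact edges by a martingale, and we treat vertices similarly. The logarithmic test function in Lemma 4 goes back to Moser (1961).

We first recall the electrical view of the HS. We then define the dimension and the learner, prove the upper and lower bounds, and apply them to specific kernels.

We use the following notation. Examples come from a finite domain $\mathcal X$. A *similarity function* is any symmetric $w:\mathcal X^2\to[0,1]$ that is not identically zero, and $\omega$ is its smallest nonzero value. A stream has at most $n$ examples $\mathbf x_1,\mathbf x_2,\dots$, and repetitions are allowed. Any example may arrive with a label in $\{-1,0,1\}$. The stream is arbitrary, but does not depend on the learner's coins. The *memory* of a learner is everything it retains between two examples. All hidden constants are absolute.

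## 2 HARMONIC SOLUTION ON WEIGHTED SETS

A *weighted set* $U$ is a finite set of vertices. Each vertex $u$ has a location in $\mathcal X$, a mass $m_u>0$, and possibly a label. We write $w(u,u')$ for the similarity of the locations. Distinct vertices are joined by the conductance $c(u,u')=m_um_{u'}w(u,u')$, and $c(u,A)=\sum_{u'\in A,\,u'\ne u}c(u,u')$. Let $L$ be the Laplacian of this graph, and put

$$\mathcal E_U(f,f')=f^{\mathsf T}Lf',\qquad \mathcal E_U(f)=\sum_{\{u,u'\}}c(u,u')\,(f(u)-f(u'))^2 .$$

The HS $\ell_U$ agrees with the labels and satisfies $(L\ell_U)(u)=0$ at unlabeled vertices. We set it to zero on components without labels. Thus $|\ell_U|\le1$.

Scaling all masses does not change the HS. Neither does merging vertices with the same location and label, or with the same location and no label, and adding their masses (Valko et al., 2010, Proposition 1). At an unlabeled step $t$, the target $\ell^{\mathrm o}_t$ is the value at $\mathbf x_t$ of the HS on the first $t$ examples, taken with unit masses.

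Regularization is a special case. Replacing $L$ by $L+\gamma_gI$ amounts to adding to $\mathcal X$ a *sink*, with similarity $\gamma_g/\lceil\gamma_g\rceil$ to every point, and presenting it $\lceil\gamma_g\rceil$ times with label $0$.

The effective conductance between two vertices, with labels ignored, is

$$\operatorname{cap}_U(a,b)=\min\{\mathcal E_U(f): f(a)=1,\ f(b)=0\}.$$

We use its standard properties (Lyons & Peres, 2016, Chapter 2). There is a minimizer with values in $[0,1]$. The value is at most $c(b,U)$, and at least the sum of the series conductances of any family of internally disjoint paths from $a$ to $b$. Moreover, $\operatorname{cap}_U(a,b)/c(a,U)$ is the probability that an excursion of the random walk from $a$ visits $b$. Considering the first excursion that visits $b$ or $b'$ gives

$$\Pr\nolimits_a(\text{the walk visits } b \text{ before } b')\le \frac{\operatorname{cap}_U(a,b)}{\operatorname{cap}_U(a,b')}. \tag{1}$$

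## 3 ALGORITHM

The learner keeps a weighted subset of the examples and solves for the HS on it. We first define a score that tells which examples are safe to resample.

### 3.1 BRIDGE DIMENSION

Let $v$ be a vertex of a weighted set $Q$. A *probe* for $v$ is a pair of new vertices $a,b$, with any locations and masses such that $c(a,v)=c(b,v)=\kappa>0$. The path $a,v,b$ then has conductance $\kappa/2$. The *score* of $v$ is

$$\sigma_v(Q)=\sup_{\text{probes}}\ \frac{\kappa/2}{\operatorname{cap}_{(Q-v)\cup\{a,b\}}(a,b)}\ \in[0,\infty],$$

and it is zero if no probe exists. Scores do not change when all masses are scaled. They can only grow when other vertices are deleted.

**Definition 1.** *A set $S\subseteq\mathcal X$, taken with unit masses, is* bridging *if $\sigma_v(S)>1$ for all $v\in S$. The* bridge dimension *$D$ of $w$ is the largest size of a bridging set.*

**Lemma 1.** *Suppose $v$ has a probe, and let $z$ range over the points with $w(z,v)>0$. Then*

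$$\max_z\frac{m_vw(z,v)}{\sum_{u\in Q-v}m_uw(z,u)}\ \le\ \sigma_v(Q)\ \le\ \frac{m_v}{\sum_{u\in Q-v}m_u\min_z\frac{w(z,u)}{w(z,v)}}.$$

**Proof:** Place both $a$ and $b$ at $z$ with mass $\alpha$, so that $\kappa=\alpha m_vw(z,v)$. The test function equal to $1/2$ on $Q-v$ has energy $\alpha^2w(z,z)+\frac\alpha2\sum_{u\in Q-v}m_uw(z,u)$. Letting $\alpha\to0$ gives the first inequality. For the second, in any probe the path $a,u,b$ has conductance at least $\frac{\kappa m_u}{2m_v}\min_z\frac{w(z,u)}{w(z,v)}$. Sum over $u$. ∎

In particular, $D\ge1$. The dimension also limits the number of vertices with moderately large scores.

**Proposition 1.** *Let $0<\theta\le1$, and suppose the masses in $Q$ are powers of two in $[1,N]$. Then at most $4D(1+\log_2N)/\theta$ vertices have $\sigma_v(Q)>\theta$.*

**Proof:** Let $Z$ consist of those such vertices that have one given mass. Then $\sigma_v(Z)>\theta$ for all $v\in Z$. Form $R$ by keeping each vertex of $Z$ independently with probability $p=\theta/2$ and dividing its mass by $p$.

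For $v\in Z$, fix a probe and a test function on $(Z-v)\cup\{a,b\}$ with energy below $\kappa/(2\theta)$. Condition on $v\in R$. Every edge that avoids $v$ keeps its conductance in expectation. So with probability at least $1/2$, the energy on $(R-v)\cup\{a,b\}$ is below $\kappa/\theta$. The path $a,v,b$ now has conductance $\kappa/(2p)=\kappa/\theta$, and hence $\sigma_v(R)>1$.

Some outcome therefore has at least $|Z|\theta/4$ vertices with score above $1$. Their masses are equal, so their locations are distinct by the upper bound in Lemma 1. They form a bridging set, which gives $|Z|\le4D/\theta$. Finally, sum over the possible masses. ∎

### 3.2 INCREMENTAL QUANTIZATION

For a sufficiently small absolute constant $c_0>0$, set

$$N=n^4,\qquad \theta=\frac{c_0\varepsilon^2}{\ln^4n},\qquad k=\left\lceil\frac{48D(1+\log_2N)}{\theta}\right\rceil .$$

A vertex $v$ of a buffer $Q$ is *eligible* if $\sigma_v(Q)\le\theta$. To *flip* it means to delete it or to double its mass, each with probability $1/2$. The learner is shown in Figure 1.

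```
Inputs:
  an example x_t, possibly labeled
  buffers B_0, B_1, ... for labeled examples, and
  a separate sequence of buffers for unlabeled examples

Algorithm:
  add x_t with mass 1 to the buffer B_0 of its kind
  if x_t is unlabeled
    compute the HS on the union of all buffers
    let l^q_t be its value at x_t, and predict sgn(l^q_t)
  j <- 0
  while the buffer B_j of this kind has 2k vertices
    while |B_j| > k
      abort if the mass of B_j exceeds N
      flip a uniformly random eligible vertex of B_j
    move all vertices of B_j to B_{j+1}
    j <- j + 1

Outputs:
  the prediction and the updated buffers
```

Figure 1: The learner at step $t$. Eligibility is recomputed after every flip.

The analysis needs $k\ge1/\theta$ and only three properties of eligibility:

1. It is determined by the buffer.
2. Eligible vertices have score at most $\theta$.
3. At most $k/2$ vertices of the buffer are ineligible.

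Proposition 1 gives the third property. Approximate scores also suffice. For fixed probe locations and a fixed test function with values in $[0,1]$, the energy divided by $\kappa$ has the form

$$A_2\kappa+A_1+A_0/\kappa,\qquad 0\le A_2\le\omega^{-2},\quad A_1\ge0,\quad 0\le A_0\le(\text{mass of }Q)^2. \tag{2}$$

Moving $\kappa$ to the nearest point of $[\omega^2,N^2]$ adds at most $1$ to (2). Rounding it up to a power of two at most doubles the result.

We may thus call $v$ eligible when $\operatorname{cap}(a,b)/\kappa\ge3/\theta$ for all probe locations and all powers of two $\kappa\in[\omega^2,2N^2]$. This test accepts all scores up to $\theta/6$ and none above $\theta$, so it has the three properties. It solves $O(|\mathcal X|^2\log(n/\omega))$ linear systems of size $O(k)$. For the kernels in Section 5.1, there are much simpler tests that read only the buffer.

## 4 THEORETICAL ANALYSIS

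Let $\ell^{\mathrm q}_t$ be the value computed in Figure 1. Our main result is the following.

**Theorem 1.** *Let $w$ be any similarity function, with bridge dimension $D$.*

*(a) Let $n\ge\max\{4,1/\omega\}$ and $0<\varepsilon<1$. The learner stores $O(D\varepsilon^{-2}\log^6n)$ weighted examples. On every stream of length at most $n$, with probability at least $1-1/n$,*

$$|\ell^{\mathrm q}_t-\ell^{\mathrm o}_t|\le\varepsilon\quad\text{at all unlabeled steps } t.$$

*(b) Let $n\ge C(D/\omega)^4$, where $C$ is an absolute constant. Consider any randomized one-pass learner that, on every stream of length at most $n$ and at each unlabeled step with $|\ell_t^{\mathrm o}|\ge1/2$, outputs $\operatorname{sgn}(\ell^{\mathrm o}_t)$ with probability at least $2/3$. This learner uses $\Omega(D)$ bits of memory. If $w>0$, the bound holds even for streams whose labeled examples are all copies of two examples.*

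We prove (a) in three steps. We bound the current through a vertex of small score, then the effect of one flip, and finally the effect of all flips. Part (b) is proved in Section 4.4.

Sections 4.1 and 4.2 use the following setting. The weighted set $U$ has at most $n$ vertices, each of mass at least $1$, and total mass at most $N$. The subset $Q\subseteq U$ is entirely labeled or entirely unlabeled. The vertex $v\in Q$ has $\sigma_v(Q)\le\theta$, where $\theta\ge1/n$. The query $x\in U\setminus Q$ is unlabeled. We assume that the component $U_0$ of $x$ contains $v$ and a labeled vertex, since otherwise flipping $v$ does not change $\ell_U(x)$.

Let $G$ be the inverse of the submatrix of $L$ on the unlabeled vertices of $U_0$, extended by zeros, and let $g_z=G(z,\cdot)$. For unlabeled $z\in U_0$,

$$\mathcal E_U(F,g_z)=F(z)\quad\text{whenever } F \text{ vanishes on the labeled vertices}. \tag{3}$$

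Also, $0\le g_z\le G(z,z)\le n/\omega\le n^2$, because $G(z,z)$ is the effective resistance from $z$ to the labeled vertices.

For functions on the neighbors of $v$, let $\langle\phi,\psi\rangle=\sum_{u\ne v}c(u,v)\phi(u)\psi(u)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ use the same weights. We write $\nabla_vf(u)=f(u)-f(v)$.

### 4.1 BOUNDING THE CURRENT THROUGH A VERTEX

The score tests $v$ against only two new vertices. We first show that this controls any number of them.

**Lemma 2.** *For $f:U\to[0,1]$, let $A$ and $B$ be the subsets of $U-v$ on which $f=1$ and $f=0$, respectively. Then $\min\{c(v,A),c(v,B)\}\le8\theta\,\mathcal E_U(f)$.*

**Proof:** Let $\kappa$ be the minimum, and assume $\kappa>0$. Draw $a\in A$ and $b\in B$ independently, with probabilities proportional to $c(v,\cdot)$. Put $\zeta_u=\kappa/c(v,u)$ for $u\in\{a,b\}$ and $\zeta_u=0$ otherwise. Then $\mathbb E\zeta_u\le1$ for all $u$.

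New vertices at the locations of $a$ and $b$, with masses $\zeta_am_a$ and $\zeta_bm_b$, form a probe with parameter $\kappa$. Use $f$ as the test function on $Q-v$. Its energy is

$$\sum_{\{u,u'\}\subseteq U-v}c(u,u')\,(\mathbf 1_Q(u)+\zeta_u)(\mathbf 1_Q(u')+\zeta_{u'})\,(f(u)-f(u'))^2 .$$

If $f(u)\ne f(u')$, then $\zeta_u$ and $\zeta_{u'}$ are independent. The expected energy is therefore at most $4\mathcal E_U(f)$. By the definition of the score, the energy is always at least $\kappa/(2\theta)$. ∎

**Lemma 3.** *For every $z\ne v$, we have $\|\nabla_vg_z\|_1\le\rho$, where $\rho=400\,\theta\ln n$.*

**Proof:** We may assume that $z\in U_0$ is unlabeled. Write $g=g_z$.

Suppose first that $v$ is labeled. Then $g$ vanishes on $Q$, and Lemma 1 gives $c(u,v)\le\theta\, c(u,Q)$ for $u\notin Q$. Hence $\|\nabla_vg\|_1\le\theta\sum_{u}c(u,Q)g(u)\le\theta$. The last step uses (3) with $F$ the indicator of the unlabeled vertices.

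Now suppose that $v$ is unlabeled. Let $\mu$ be a median of $g$ under the weights $c(\cdot,v)$. For $r>0$, let $f$ be $(g-\mu)/r$ clipped to $[0,1]$. It is a monotone, $(1/r)$-Lipschitz function of $g$, and it is constant on the labeled vertices. Subtracting this constant and applying (3) gives

$$\mathcal E_U(f)\le|\mathcal E_U(f,g)|/r\le1/r.$$

By the choice of $\mu$, the minimum in Lemma 2 is attained by $A$. Thus $c(v,\{g\ge\mu+r\})\le8\theta/r$. The same argument applies to $(\mu-g)/r$. Since $c(v,U)\le n^8$, splitting the next integral at $r=n^{-9}$ gives

$$\|g-\mu\|_1\le\int_0^{n^2}\min\{n^8,16\theta/r\}\,dr\le\frac1n+176\,\theta\ln n\le\frac\rho2 .$$

Finally, $g(v)$ is the weighted mean of $g$ over the neighbors of $v$, so $\|\nabla_vg\|_1\le2\|g-\mu\|_1$. ∎

### 4.2 BOUNDING THE EFFECT OF ONE FLIP

Write $\ell=\ell_U$, $g=g_x$, and $\hat g=g+N^{-2}$. Split $\nabla_vg=\psi_1+\psi_2$, where $\psi_1$ is the restriction to the neighbors $u$ with $\hat g(u)>2\hat g(v)$. The *influence* of $v$ is

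$$J_v=2\|\psi_1\|_1+\|\psi_2\|_2\,\|\nabla_v\ell\|_2 .$$

This definition makes sense for every vertex of $U_0$, whatever its score. The influences have a small sum, however slowly the walk is absorbed.

**Lemma 4.** $\sum_{v\in U_0}J_v\le90\ln n$.

**Proof:** Let $e_v=\langle\nabla_vg,\nabla_v\ln\hat g\rangle$, which is a sum of nonnegative terms. Applying (3) to $F=\ln(N^2\hat g)$ gives

$$\sum_ve_v=2\ln(1+N^2g(x))\le22\ln n.$$

On the support of $\psi_1$ we have $\nabla_v\ln\hat g\ge\ln2$. Elsewhere, $|\nabla_v\ln\hat g|\ge|\nabla_vg|/(2\hat g(v))$. Hence $\|\psi_1\|_1\le e_v/\ln2$ and $\|\psi_2\|_2^2\le2\hat g(v)e_v$. By the inequality of arithmetic and geometric means,

$$J_v\le4e_v+\tfrac12\hat g(v)\|\nabla_v\ell\|_2^2 .$$

Let $H$ be the HS for the squared labels. The function $F=H-\ell^2$ vanishes on labeled vertices, and $(LF)(v)=\|\nabla_v\ell\|_2^2$ at unlabeled ones. By (3),

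$$\sum_vg(v)\|\nabla_v\ell\|_2^2=F(x)\le1.$$

Moreover, $N^{-2}\sum_v\|\nabla_v\ell\|_2^2\le4$. So the total influence is at most $88\ln n+5/2$. ∎

We take $c_0$ small enough that $\rho\le1/4$.

**Proposition 2.** *The change $\Delta$ in the HS at $x$ caused by flipping $v$ satisfies*

$$|\Delta|\le2\rho,\qquad|\mathbb E\Delta|\le4\rho J_v,\qquad\Delta^2\le4\rho J_v .$$

**Proof:** The flip multiplies $m_v$ by $1+s$, where $s$ is a uniform sign. Let $\ell'$ be the new HS. If $v$ is deleted, define $\ell'(v)$ as its label or, if it has none, as the weighted mean of $\ell'$ over its neighbors. Put $\phi=\nabla_v\ell$ and $\phi'=\nabla_v\ell'$. Both are bounded by $2$.

At an unlabeled vertex $u\ne v$, harmonicity in the new graph reads $(L\ell')(u)=-s\,c(u,v)\phi'(u)$. If $v$ is unlabeled, then $(L\ell')(v)=0$. Since $\ell'-\ell$ vanishes on labeled vertices,

$$\ell'(z)-\ell(z)=-s\langle g_z,\phi'\rangle\qquad(z\in U_0). \tag{4}$$

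Let $\Pi$ subtract the weighted mean over the neighbors of $v$ if $v$ is unlabeled, and let it be the identity otherwise. It is an orthogonal projection that fixes $\phi$ and $\phi'$. We have $\phi'-\phi=\Pi(\ell'-\ell)$, and $\Pi g_z=\nabla_vg_z$ for $z\ne v$. Define $(\mathcal G\psi)(z)=\langle g_z,\psi\rangle$ on the neighbors $z$ of $v$. Then (4) gives

$$\phi'-\phi=-sT\phi',\qquad T=\Pi\mathcal G\Pi .$$

By Lemma 3, $\|\mathcal G\Pi\|_{\infty\to\infty}\le\rho$, so $\|T\|_{\infty\to\infty}\le2\rho$. The operator $T$ is self-adjoint, and its spectral radius is at most this norm. Hence also $\|T\|_{2\to2}\le2\rho$. Since $\rho\le1/4$,

$$\|\phi'-\phi\|_p\le4\rho\|\phi\|_p\qquad(p=2,\infty).$$

Now apply (4) at $x$:

$$\Delta=-s\langle\nabla_vg,\phi'\rangle=-s\langle\nabla_vg,\phi\rangle-s\langle\nabla_vg,\phi'-\phi\rangle .$$

The first expression and Lemma 3 give $|\Delta|\le2\rho$. In the second, apply Hölder's inequality to $\psi_1$ and $\psi_2$ separately. The first term has mean zero and magnitude at most $J_v$. The second term has magnitude at most $4\rho J_v\le J_v$. This bounds $|\mathbb E\Delta|$ and gives $\Delta^2\le2\rho\cdot2J_v$. ∎

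### 4.3 BOUNDING $|\ell^{\mathrm q}_t-\ell^{\mathrm o}_t|$

Influences change after every flip, so we cannot simply add them in the order in which the learner acts. We instead reorder the flips, so that Lemma 4 can be applied to a whole level at once.

**Proof of Theorem 1(a):** There are $O(\log n)$ buffers with at most $2k$ vertices each, which gives the storage bound. If $\theta<1/n$, then $k>n$ and no flip occurs. So assume $\theta\ge1/n$, and fix an unlabeled step $t$.

Call the passage of a buffer $B_j$ from $2k$ to $k$ vertices a *reduction of level $j$*. The stream determines which reductions precede prediction $t$ and how their outputs are merged. Reductions of one level act on disjoint sets, and each consults only its own buffer.

We can therefore generate the learner's state as follows. Start from the set $U$ of the first $t$ examples, with $x=\mathbf x_t$. For $j=0,1,\dots$, run all reductions of level $j$ concurrently for $8$ units of continuous time. In each unfinished reduction, every eligible vertex flips at rate $1$. The next vertex flipped in a given reduction is then uniform among its eligible vertices, as in Figure 1. There are at most $\log_2n$ stages.

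Freeze the process if the total mass exceeds $N$, or if a stage ends with an unfinished reduction. If it never freezes, then the learner has not aborted, and the final $U$ is the set on which it computes $\ell^{\mathrm q}_t$.

The total mass is a nonnegative martingale, so it exceeds $N$ with probability at most $n/N=n^{-3}$. An unfinished reduction has at least $k/2$ eligible vertices, so it deletes vertices at rate at least $k/4$. It needs $k$ deletions. It thus runs out of time with probability at most $\Pr(\mathrm{Poisson}(2k)<k)\le e^{-k/4}\le n^{-4}$. There are at most $n$ reductions, so the process freezes with probability at most $2n^{-3}$.

Let $Y_\tau=\ell_U(x)-\ell_t^{\mathrm o}$ at time $\tau$, and let $\lambda=\pm4\varepsilon^{-1}\ln n$. For small $c_0$ we have $2\rho|\lambda|\le1$. Use $e^y\le1+y+y^2$ for $|y|\le1$, and sum over the eligible vertices. Proposition 2 and Lemma 4 give

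$$\frac{d}{d\tau}\mathbb Ee^{\lambda Y_\tau}\le(|\lambda|+\lambda^2)\cdot4\rho\cdot90\ln n\cdot\mathbb Ee^{\lambda Y_\tau}.$$

The process lasts at most $8\log_2n$ units of time. For small $c_0$, its final value $Y$ therefore satisfies

$$\mathbb Ee^{\lambda Y}\le\exp\big(O(\lambda^2\theta\ln^3n)\big)\le n .$$

By Markov's inequality, $\Pr(|Y|>\varepsilon)\le2n^{-3}$. Step $t$ thus fails with probability at most $4n^{-3}$, and a union bound over $t$ completes the proof. ∎

### 4.4 BOUNDING THE MEMORY OF ANY LEARNER

We encode random bits in a bridging set. Each bit can then be read from one prediction on a suitable continuation of the stream.

**Proof of Theorem 1(b):** Let $K$ be a large absolute constant. Every correct learner needs at least one bit, so we may assume that $D$ is large compared with $K^3$.

Let $S$ be a bridging set of size $D$. By (2), each $v\in S$ has a probe $(a,b)$ with

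$$\kappa\in[\omega^2,D^2],\qquad\operatorname{cap}_{(S-v)\cup\{a,b\}}(a,b)\le2\kappa. \tag{5}$$

The masses $\alpha$ of $a$ and $\beta$ of $b$ lie in $[\omega^2,D^2/\omega]$. Say that $v$ has type I if $\sum_{u\in S-v}w(a,u)\le Kw(a,v)$, and type II otherwise. Let $S_0$ consist of the points of the more frequent type.

Draw independent bits $\xi_u$, for $u\in S_0$, with a constant mean $p$ specified below. The *prefix* of the stream contains $u$ with mass $1/p$ whenever $\xi_u=1$. For each $v\in S_0$ we construct a *suffix*, independent of the bits, that ends with an unlabeled query $x$ such that

$$\mathbb E\big[\,|\ell(x)-(1-2\xi_v)|\ \big|\ \xi_v\big]=O(K^{-1/2}). \tag{6}$$

We allow real masses for now. All expectations below are conditional on $\xi_v$.

*Type II.* Let $p=1/K$, and leave the prefix unlabeled. Put

$$d_0=\alpha\Big(\sum_{u\in S-v}w(a,u)+\beta w(a,b)+\alpha w(a,a)\Big)>K\kappa,\qquad\lambda=\frac{\sqrt K\kappa}{d_0}\le1.$$

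The suffix contains:

- the set $S-v$, unlabeled and with unit masses;
- the vertex $b$, with label $-1$;
- a vertex $a^+$ at the location of $a$, with mass $\lambda\alpha$ and label $+1$;
- the query $x=a$.

Suppose $\xi_v=0$. The edge and the two-edge paths between $a$ and $a^+$ give $\operatorname{cap}(a,a^+)\ge\lambda d_0/2=\sqrt K\kappa/2$. Extend the minimizer in (5) to $a^+$ by the value $1$, and to each prefix vertex by the value at its copy in $S-v$. This multiplies the masses in (5) by independent factors of mean at most $2$. Hence $\mathbb E\operatorname{cap}(a,b)\le8\kappa$.

Suppose $\xi_v=1$. The path through $v$ gives $\operatorname{cap}(a,b)\ge K\kappa/2$. Bounding by the total conductance at $a^+$, we get $\mathbb E\operatorname{cap}(a,a^+)\le\lambda(2d_0+K\kappa)\le3\sqrt K\kappa$.

In both cases, (1) yields (6).

*Type I.* Let $p=K^{-3}$, and give the whole prefix the label $-1$. The suffix contains a vertex at $v$ with mass $K^2$ and label $+1$, and a unit-mass query at the location of $a$. The HS at the query is a weighted vote, in which $+1$ has weight $K^2w(a,v)$. The weight of $-1$ has mean at most $Kw(a,v)$ if $\xi_v=0$, and is at least $K^3w(a,v)$ if $\xi_v=1$. This gives (6).

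*Type I with two labeled vertices, when $w>0$.* Let $p=K^{-3}$, and leave the prefix unlabeled. Fix $z\in\mathcal X$ and put $W=\sum_{u\in S}w(z,u)$. Remove from $S_0$ the at most $1/p$ points with $w(z,v)>pW$. Let $\eta=p\omega/K$. The suffix contains:

- a vertex at $z$, with mass $\eta/W$ and label $+1$;
- a vertex at the location of $a$, with mass $\eta/(K^2w(a,v))$ and label $-1$;
- the set $S-v$, unlabeled and with unit masses, one of whose vertices is the query.

Let $d^+$ and $d^-$ be the total conductances from the two labeled vertices to the unlabeled ones. Then $\eta/2\le d^+\le2\eta/p$ and $\mathbb Ed^+\le3\eta$. Moreover, $\mathbb Ed^-\le2\eta/K$ if $\xi_v=0$, and $d^-\ge K\eta$ if $\xi_v=1$. Hence $(d^+-d^-)/(d^++d^-)$ satisfies (6) in place of $\ell(x)$.

By conservation of current, this ratio is a weighted average of $\ell$ over the unlabeled vertices. It remains to show that $\ell$ is nearly constant there, which is the flattening effect of Nadler, Srebro, and Zhou (2009). Ignore the edge between the labeled vertices. The function equal to $-1$ on all unlabeled vertices has energy $4d^+\le8\omega/K$, and $\ell$ has no larger energy. Any two unlabeled vertices are joined by a conductance of at least $\omega$. Their values thus differ by at most $\sqrt{8/K}$, and (6) follows.

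*Integer masses.* In all three constructions, every mass is $\Omega(\omega^3/D^2)$ and the total mass is $O(D^2/\omega)$. Multiply all masses by a common factor $O(D^2/\omega^3)$, independent of $v$, so that they are at least $1$. Then round them up. Rounding changes each conductance by a factor in $[1,4]$, so the estimates leading to (6) change only by constants independent of $K$. We obtain streams of length $O((D/\omega)^4)$, which we order so that a copy of the query comes last.

*Information.* For large $K$, (6) implies that $|\ell(x)-(1-2\xi_v)|\le1/2$ with probability at least $0.99$, given either value of $\xi_v$. Let $M$ be the learner's memory after the prefix. Continuing from $M$ with the suffix for $v$ yields a guess $\hat\xi_v$ such that

$$\Pr(\hat\xi_v=1\mid\xi_v=1)\ge0.66,\qquad\Pr(\hat\xi_v=1)\le0.34+p\le0.35 .$$

Pinsker's inequality gives $I(\xi_v;\hat\xi_v)=\Omega(p)$. Let $R$ denote the learner's random string. Since the bits are independent of each other and of $R$, the entropy of $M$ is at least

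$$I(\xi;M\mid R)\ge\sum_{v\in S_0}I(\xi_v;M\mid R)\ge\sum_{v\in S_0}I(\xi_v;\hat\xi_v)=\Omega(D).\qquad∎$$

### 4.5 DISCUSSION

Suppose that any method at all reproduces the confident predictions with $s$ bits, in the sense of Theorem 1(b). Then $D=O(s)$, so a quantized graph with $O(s\varepsilon^{-2}\log^6n)$ vertices reproduces *all* values to within $\varepsilon$. Each vertex takes $O(\log|\mathcal X|+\log n)$ bits. At every step, the squared loss of this learner is within $4\varepsilon$ of the loss on the full graph.

The factor $\varepsilon^{-2}$ cannot be improved in general. We show this by Hadamard decoding, as used by Dwork and Yekhanin (2008).

**Proposition 3.** *For every integer $r\ge1$ and $0<\varepsilon\le1/20$, there is a similarity function with $r\le D\le2r$, $\omega\ge1/2$, and $|\mathcal X|=O(r/\varepsilon^2)$ with the following property. For $n\ge r/\varepsilon^2$, any learner with the accuracy guarantee of Theorem 1(a) uses $\Omega(D/\varepsilon^2)$ bits.*

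**Proof:** Let $m$ be the largest power of two not exceeding $1/(360\varepsilon^2)$. Let $H$ be an $m\times m$ Hadamard matrix whose first row consists of ones. The domain has $r$ groups, with zero similarity across groups. Each group has points $u_1,\dots,u_m,q_1,\dots,q_m$. Set $w(q_j,u_i)=(3+H_{ji})/4$, and let all other similarities within a group be $1$. By Lemma 1, a set with one point per group is bridging, and a set with three points in one group is not.

Present all points $u_i$ with random labels $y_i=\pm1$. From the resulting memory, run the $rm$ possible continuations that consist of one query $q_j$. With probability at least $0.99$, all answers are accurate to $\varepsilon$.

In each group, $(Hy)_1=m\ell(q_1)$, and $(Hy)_j=3m(\ell(q_j)-\ell(q_1))$ for $j>1$. Inverting $H$ thus recovers $y$ with squared Euclidean error at most $36m^2\varepsilon^2\le m/10$. Taking signs recovers $90\%$ of the $rm$ labels. Counting Hamming balls shows that this requires $\Omega(rm)$ bits. ∎

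Theorem 1 has three limitations. The upper bound does not cover streams that react to the learner's predictions. The general eligibility test takes time polynomial in $|\mathcal X|$. The lower bound uses labels that arrive late in the stream, so less memory may suffice when all labels are given in advance.

## 5 EXAMPLES

We first treat kernels that decay smoothly with distance. We then give two cases in which low-dimensional data require much memory.

### 5.1 EXPONENTIAL AND GAUSSIAN KERNELS

Let $w(u,v)=e^{-d(u,v)}$ for any metric $d$. The triangle inequality gives $w(z,u)/w(z,v)\ge w(u,v)$. The two bounds in Lemma 1 therefore meet at $z=v$, and

$$\sigma_v(Q)=\frac{m_v}{\sum_{u\in Q-v}m_uw(u,v)} .$$

All scores in a buffer take $O(k^2)$ time to compute. The bridge dimension is exactly the order of the largest strictly diagonally dominant principal submatrix of the kernel matrix.

For the Gaussian kernel of Valko et al. (2010), we obtain the following bound.

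**Proposition 4.** *Let $w=\exp(-d^2/(2h^2))$ for any metric $d$. Let $n\ge4$, $1/n\le\gamma_g\le n$, and $1/n\le\varepsilon<1$. Suppose the stream can be partitioned into $M$ cells of diameter at most $R=h/\sqrt{8\ln n}$. Given $M$, a learner can follow the regularized HS to within $\varepsilon$ at all unlabeled steps, with probability at least $1-1/n$. It stores $O(M\varepsilon^{-2}\log^6n)$ examples, and its time per step is polynomial in this number.*

**Proof:** Replace $w$ by $w'=\max\{w,n^{-4}\}$. This changes each harmonic equation by at most $2n^{-3}$. By the maximum principle, it changes the regularized HS by at most $2n^{-3}/\gamma_g\le\varepsilon/2$.

The function $\ln w'(z,\cdot)$ is $(1/R)$-Lipschitz on the data, also when $z$ is the sink. Let $m(v)$ be the mass of the other vertices of the buffer within distance $R$ of $v$. If $v$ is a copy of the sink, count its other copies instead. Lemma 1 gives $\sigma_v\le e\,m_v/m(v)$.

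Call $v$ eligible if this bound is at most $\theta$. An ineligible vertex holds more than a $\theta/4$ fraction of the buffer's mass in its cell, where the sink is one extra cell. So at most $4(M+1)/\theta$ vertices are ineligible. The proof of Theorem 1(a) now applies with horizon $n^4$, accuracy $\varepsilon/2$, and $M+1$ in place of $D$. ∎

The scale $R$ does not depend on $\varepsilon$. On a $d$-dimensional manifold, accuracy therefore costs a factor $\varepsilon^{-2}$. The bound of Valko et al. (2010) calls for order $\varepsilon^{-d}$ centroids to reach mean squared error $\varepsilon^2$.

### 5.2 TRUNCATED AND LOW-RANK KERNELS

Let $\mathcal X=\{1,\dots,3r\}$. Take the Gaussian kernel with bandwidth $r$, and set it to zero at distances above $r$. The set $S=\{r+1,\dots,2r\}$ is bridging. To see this, probe $v$ at $a=v-r$ and $b=v+r$, and use the test function $\mathbf 1\{u<v\}$. No edge at $a$ or $b$ contributes to its energy, so the energy stays bounded as $\kappa\to\infty$.

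Here $\omega$ is a constant. Taking $r=\Theta(n^{1/4})$, we find that the unregularized HS needs $\Omega(n^{1/4})$ bits, even on a line. Without truncation, all similarities on this domain are bounded below by a constant, and Lemma 1 gives $D=O(1)$. Cutting off weak edges can thus raise the required memory from polylogarithmic to polynomial.

Finally, let $\mathcal X$ consist of the vectors $\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$, $i<j$, in $\mathbb R^r$, with $w(u,v)=u^{\mathsf T}v/2$. Probe $\mathbf e_i+\mathbf e_j$ at $\mathbf e_i$ and $\mathbf e_j$, and use the $i$-th coordinate as the test function. The same argument shows that $D\ge\binom r2$. The kernel has rank $r$, and a kernel-weighted vote of the labeled examples needs only $2r$ counters. The HS nevertheless needs $\Omega(r^2)$ bits.

## 6 CONCLUSION

The bridge dimension determines the memory of the online harmonic solution up to logarithmic factors, for every similarity function. A weighted subset of the examples attains this bound, with uniform accuracy and without regularization.

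It remains open whether a deterministic learner, or one facing an adaptive stream, can use memory nearly linear in $D$. It would also be useful to know which dimensions play this role for minimum-cut and $p$-Laplacian learning.
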